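\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{\textbf{A Quasi-Polynomial Approximation Scheme for Constrained Assortment Optimization under Mixed-Logit Models of Bounded Hyperbolicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study which mixed-logit models allow near-optimal assortments to be computed when the number of customer classes and the range of product prices are both unbounded. In general, this problem is NP-hard to approximate within $N^{1-\gamma}$ for every $\gamma>0$, where $N$ counts classes and products. We assign to every instance with positive preference weights a number $\delta$, the hyperbolicity of its utility matrix in the sense of Gromov. It is bounded for the Huff model with a fixed exponent on \emph{any} metric space, for logit models with a fixed linear travel disutility on tree-like networks, and for bounded perturbations of both. For arbitrary product prices and a fixed number of capacity constraints, we give a randomized algorithm that earns a $1-\epsilon$ fraction of the optimum in expectation, in time $\exp((\log N/\epsilon)^{O(1+\delta)})$. It needs no geometric input. Assuming that 3SAT requires time $2^{\nu^{1-o(1)}}$ on $\nu$ variables, no polynomial-time scheme exists for any fixed $\delta>0$, and a doubly exponential dependence on $\delta$ is unavoidable. We also classify all continuous, positive, nonincreasing distance-decay functions on general metrics: each either admits the scheme or retains the $N^{1-\gamma}$ hardness.
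\end{abstract}

\noindent\textbf{Notation:} We write $[m]=\{1,\ldots,m\}$ and $\log=\log_2$. In a rooted tree, $x\wedge y$ is the lowest common ancestor of $x$ and $y$.

\section{Introduction}

A retailer who adds a cheap product to an assortment gains some customers and diverts others from more profitable purchases. The mixed-logit model (MMNL) describes this trade-off for a population made of many customer classes, each with its own tastes. This flexibility makes optimization difficult. When the number of classes is part of the input, the best assortment is as hard to approximate as a largest independent set in a graph \citep{Desir}.

\citet{PM} address instances with thousands of classes. They develop exact cutting-plane methods, and they show that a greedy heuristic earns a fraction $(1-1/e)r_{\min}/r_{\max}$ of the optimum under a cardinality constraint. They also point out what separates the problem from competitive facility location, where their methods originate: once products have different prices, revenue is neither submodular nor concave. Accordingly, their guarantee weakens as prices spread out.

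Location models have a second source of structure, which does survive unequal prices. Their utilities come from distances, and distances satisfy the triangle inequality. We extract from this a condition on the utility matrix alone. Informally, if two classes like a common product, and one of them likes a second product, then the other likes that product too, up to a loss of $\delta$ units of utility. We call the smallest such $\delta$ the \emph{hyperbolicity} of the instance. We show that bounding it makes near-optimal assortments computable in quasi-polynomial time, for any number of classes and any product prices.

\paragraph{Our contributions:} Let $N$ be the total number of classes and products. All preference weights are positive, and all capacity coefficients are nonnegative.
\begin{itemize}
\item[(i)] With $K$ capacity constraints, a randomized algorithm finds a feasible assortment with expected revenue at least $(1-\epsilon)\OPT$ in time $\exp(K(\log N/\epsilon)^{O(1+\delta)})$ (Theorem~\ref{th:main}). Product prices are arbitrary, and they may also vary across classes by a bounded factor. The result covers the Huff model with no assumption on the dimension of the underlying space.
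\item[(ii)] For class-independent prices and fixed $K$, randomized polynomial time suffices for the expected ratio $(1-\epsilon)(\log N/\epsilon)^{-O(\delta)}$ (Theorem~\ref{th:poly}). At $\delta=0$ this is a polynomial-time approximation scheme (PTAS).
\item[(iii)] Under the Almost-Exponential Time Hypothesis, there is no PTAS for any fixed $\delta>0$, even with two prices and one cardinality constraint (Theorem~\ref{th:noptas}). Under the same hypothesis, the dependence on $\delta$ must be doubly exponential (Theorem~\ref{th:delta}).
\item[(iv)] Let weights decay with distance through a continuous, positive, nonincreasing function $g$, on arbitrary metrics. If $g(t)/g(3t)$ is bounded, the scheme is quasi-polynomial. Otherwise it is NP-hard to approximate the optimum within $N^{1-\gamma}$ for any $\gamma>0$ (Theorem~\ref{th:dich}).
\end{itemize}

\paragraph{Paper outline:} Section~\ref{sec:review} reviews related work. Section~\ref{sec:problem} introduces the problem and the parameter $\delta$. Section~\ref{sec:alg} develops the algorithms, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

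\section{Literature review}\label{sec:review}

Assortment optimization under the MMNL is NP-hard even with two classes \citep{RSTT}. Exact methods use linear formulations \citep{Bront}, conic formulations \citep{Sen}, or outer-approximation and supermodular cuts \citep{PM}. \citet{Desir} give an approximation scheme whose running time is exponential in the number of classes. Their inapproximability theorem and that of \citet{Aouad} for ranking-based models both start from independent set. We adapt that reduction in Section~\ref{sec:is}.

For many classes, class-independent prices and no constraints, revenue-ordered assortments earn a fraction $1/(1+\ln(r_{\max}/r_{\min}))$ of the optimum \citep{BJ}. \citet{Han} give conditions under which revenue is submodular. \citet{FT} give an approximation scheme for classes that share one weight vector and have nested consideration sets.

In the model of \citet{Huff}, the attraction of a facility falls as a power of its distance. The associated location problems have been treated by branch-and-bound \citep{Blanquero} and through submodularity of the captured demand \citep{Dam,He}. Submodularity is lost when revenue depends on the alternative chosen. We know of no published approximation scheme for that case with unboundedly many classes on general metrics.

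Our proofs use several known ideas. The definition of $\delta$, the change of base point and the approximation by a tree are bipartite versions of constructions of \citet{Gromov}. See \citet{KL} for algorithms on hyperbolic spaces with bounded local geometry. We obtain a metric by the chain argument of \citet{Frink}, and a tree from the Ramsey partitions of \citet{MN}. We also use heavy paths \citep{ST}, sparse sampling \citep{Althofer,LMM}, list trimming \citep{IK}, and partial enumeration for knapsack constraints \citep{FC}. Our dynamic program keeps representatives on both sides of every cut, as in algorithms for graphs of small boolean-width \citep{BTV}.

\section{Constrained Assortment Problem and Hyperbolicity}\label{sec:problem}

\subsection{Problem Formulation}

There are $n$ classes and $m$ products, and $N=n+m$. Class $i$ has mass $\rho_i>0$ and no-purchase weight $v_{i0}>0$. It gives product $j$ the weight $v_{ij}>0$ and pays $r_{ij}>0$ for it. Scaling all masses does not affect approximation ratios, so we do not normalize them. Given $K\ge1$ resources with data $\beta_{kj},\alpha_k\ge0$, the problem is
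\begin{equation}\label{CAP}\tag{\sf CAP}
\OPT=\max_{S\subseteq[m]}\left\{F(S)=\sum_{i\in[n]}\rho_i\frac{\sum_{j\in S}r_{ij}v_{ij}}{v_{i0}+\sum_{j\in S}v_{ij}}\ :\ \sum_{j\in S}\beta_{kj}\le\alpha_k\quad\forall k\in[K]\right\}.
\end{equation}
We write $\beta_k(S)=\sum_{j\in S}\beta_{kj}$. For a set $Y$ of classes, $F_Y$ denotes the objective restricted to $i\in Y$.

Let $\kappa\ge1$ be such that $\theta_ip_j\le r_{ij}\le\kappa\theta_ip_j$ for some positive numbers $\theta_i,p_j$. In the usual case $r_{ij}=r_j$ we can take $\kappa=1$, however widely the prices range. We can always take $\kappa\le r_{\max}/r_{\min}$.

Running times count arithmetic operations, including logarithms and exponentials, and omit a factor polynomial in the input length. Throughout, $0<\epsilon\le1/2$.

\subsection{Hyperbolicity of an Instance}

The \emph{defect} of a real matrix $(z_{ij})$ is the least $\delta\ge0$ such that
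\begin{equation}\label{eq:defect}
z_{ij}\ \ge\ \min\{z_{ij'},z_{i'j'},z_{i'j}\}-\delta\qquad\forall i,i'\in[n],\ j,j'\in[m].
\end{equation}
In the complete bipartite graph on classes and products, \eqref{eq:defect} compares each edge with every three-edge walk between its endpoints. The \emph{hyperbolicity} of an instance is the infimum of the defects of the matrices
\begin{equation}\label{eq:z}
z_{ij}=\ln\frac{v_{ij}}{b_ia_j},\qquad a_j,b_i>0.
\end{equation}
It does not involve prices, masses or no-purchase weights. It is also unaffected by the overall attractiveness of each product.

Recall that a metric $d$ with base point $o$ is $\delta_0$-hyperbolic if the products $(x|y)=\frac12(d(x,o)+d(y,o)-d(x,y))$ satisfy $(x|y)\ge\min\{(x|w),(w|y)\}-\delta_0$ for all $x,y,w$. Trees have $\delta_0=0$. Hyperbolic spaces of curvature $-1$ have bounded $\delta_0$ in all dimensions.

\begin{proposition}\label{pr:examples}
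Let the classes and products be points of a metric space with distance $d$.
\begin{itemize}
\item[(a)] If $v_{ij}=a_jg(d(i,j))$, where $g$ is positive and nonincreasing and $g(t)\le Cg(3t)$ for all $t$, then $\delta\le\ln C$. The Huff model $g(t)=t^{-p}$ has $\delta\le p\ln3$.
\item[(b)] If $v_{ij}=a_je^{-\theta d(i,j)}$ with $\theta\ge0$, and $d$ is $\delta_0$-hyperbolic, then $\delta\le4\theta\delta_0$.
\item[(c)] In any instance, multiplying each $v_{ij}$ by its own factor from $[1,\sigma]$ raises $\delta$ by at most $\ln\sigma$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), take $z_{ij}=\ln g(d(i,j))$. The distance $d(i,j)$ is at most three times the longest edge of a three-edge walk from $i$ to $j$. For (b), the matrix $z_{ij}=2\theta(i|j)$ has the form \eqref{eq:z}, and we apply the hyperbolicity inequality twice. In (c), the left side of \eqref{eq:defect} does not decrease, and the minimum grows by at most $\ln\sigma$.
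\end{proof}

For example, the benchmark families of \citet{Sen} with weights in $[1,2]$ have $\delta\le\ln2$.

\section{Tree Approximation and Dynamic Programming}\label{sec:alg}

In this section, we first discard a small random set of classes and approximate the remaining utilities by a tree. The error is too large for us to optimize on the tree itself, so we use the tree only to arrange classes and products on a line. We then show that assortments on one side of a point of this line can affect the other side in only quasi-polynomially many substantially different ways. This allows a dynamic program to work with the original weights.

\subsection{From Preference Weights to a Tree}

The scaling factors in \eqref{eq:z} are not given to us. One row and one column of the weight matrix can replace them.

\begin{proposition}\label{pr:base}
For some class $i_0$ and product $j_0$, the matrix $\ln\big(v_{ij}/(v_{ij_0}v_{i_0j})\big)$ has defect at most $4\delta$. Hence a scaling \eqref{eq:z} with defect $\hat\delta\le4\delta$ can be found in polynomial time.
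\end{proposition}
\begin{proof}
Let $z$ be any matrix of the form \eqref{eq:z}, with defect $\delta'$, and let $z_{i_0j_0}$ be its largest entry. Put $f(i)=z_{ij_0}$ and $f(j)=z_{i_0j}$. Write $z(x,y)$ for the entry of an edge $xy$ of the bipartite graph, in either orientation. Applying \eqref{eq:defect} to walks that contain the edge $i_0j_0$ gives
\begin{equation}\label{eq:base}
z(x,y)\ge\min\{f(x),f(y)\}-\delta',\qquad f(y)\ge\min\{z(x,y),f(x)\}-\delta'.
\end{equation}
The matrix in the statement differs by a constant from $z'(x,y)=z(x,y)-f(x)-f(y)$.

Take a walk $x_0,x_1,x_2,x_3$ and put $f_s=f(x_s)$. Orient it so that $f_0\ge f_3$, and let $\mu$ be the least value of $z'$ on its three edges. If $\mu+f_0\le2\delta'$, the first inequality in \eqref{eq:base} gives $z'(x_0,x_3)\ge-f_0-\delta'\ge\mu-3\delta'$.

Otherwise $z(x_0,x_1)\ge\mu+f_0+f_1>f_1+\delta'$, so the second inequality forces $f_1\ge f_0-\delta'$. Then $\mu+f_1>\delta'$, and the same argument gives $f_2\ge f_1-\delta'$. Thus $z\ge\mu+f_0+f_3-3\delta'$ on all three edges. By \eqref{eq:defect}, $z'(x_0,x_3)\ge\mu-4\delta'$.

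The best of the $nm$ pairs therefore has defect at most $4\delta'$. Taking the infimum over $z$ proves the claim.
\end{proof}

From now on, $z$ is this scaling. We use one external result in the algorithm.

\medskip\noindent\textbf{Ramsey partitions} \citep[Theorem 3.2, the proof of Lemma 2.1, and Section 4]{MN}. \emph{Given an $N$-point metric $d$ and $A\ge8$, one can sample in polynomial time an ultrametric $t\ge d$ and a set $Y$ of points with two properties. Each point lies in $Y$ with probability at least $N^{-16/A}$. Moreover, $t(x,y)\le8A\,d(x,y)$ for every $x\in Y$ and every point $y$.}

\medskip
Only one of the two points needs to lie in $Y$. This lets us discard classes while keeping every product.

\begin{proposition}\label{pr:tree}
Let $\eta\ge\hat\delta$ be positive, and put $\ell=\log(1024\ln N/\epsilon)$ and $D=e^{\eta\ell}$. In polynomial time, one can sample a set $Y$ of classes and a rooted tree with node labels $\lambda$, whose leaves are the $N$ classes and products, such that $\Pr(i\in Y)\ge1-\epsilon$ for each class $i$ and
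\begin{equation}\label{eq:tree}
\tilde v_{ij}:=b_ia_je^{\lambda(i\wedge j)}\ \le\ v_{ij}\ \le\ D\tilde v_{ij}\qquad\forall i\in Y,\ j\in[m].
\end{equation}
\end{proposition}
\begin{proof}
Give the edge $ij$ the length $c_{ij}=2^{-\lfloor z_{ij}/\eta\rfloor}$. By \eqref{eq:defect}, an edge is at most twice as long as the longest edge of any three-edge walk between its endpoints. Let $d$ be the shortest-path metric. We claim that
\[
d(i,j)\le c_{ij}\le4d(i,j).
\]
The first inequality is immediate. For the second, consider a path $e_1,\ldots,e_q$ of total length $L$ between a class and a product, so that $q$ is odd. We show by induction on $q$ that the edge joining its endpoints has length at most $4L$. The case $q=1$ is clear. For $q\ge3$, choose $s$ such that the parts before and after $e_s$ each have length at most $L/2$. Split the path into three blocks with odd numbers of edges, taking as the middle block:
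\begin{itemize}
\item $e_s$, if $s$ is even;
\item $e_{s-1},e_s,e_{s+1}$, if $s$ is odd and $1<s<q$;
\item $e_2$ if $s=1$, and $e_{q-1}$ if $s=q$.
\end{itemize}
Every block has at most three edges or has length at most $L/2$. In both cases the edge joining its endpoints has length at most $2L$, by the three-edge inequality or by induction. One more use of the three-edge inequality proves the claim.

Apply the Ramsey partition theorem to $d$ with $A=16\ln N/\epsilon$, and let $Y$ be the set of selected classes. Each class is selected with probability at least $e^{-\epsilon}\ge1-\epsilon$. For $i\in Y$ and every $j$,
\[
t(i,j)/(8A)\le c_{ij}\le4t(i,j).
\]
An ultrametric is a function of the lowest common ancestor in a rooted tree, so we may define $\lambda(x\wedge y)=-\eta\log(4t(x,y))$ for distinct leaves $x,y$. Since $-\eta\log c_{ij}\le z_{ij}\le-\eta\log c_{ij}+\eta$, we obtain
\[
\lambda(i\wedge j)\le z_{ij}\le\lambda(i\wedge j)+\eta\log(64A).
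\]
As $\log(64A)=\ell$, exponentiating gives \eqref{eq:tree}.
\end{proof}

\subsection{Decompositions of Small Width}

A \emph{form} is a function $T\mapsto\sum_{j\in T}c_j$ with all $c_j\ge0$. Class $i$ has two forms, with coefficients $v_{ij}$ and $r_{ij}v_{ij}$. For a collection $\cL$ of forms, define
\[
\dist_{\cL}(T,T')=\max_{c\in\cL}\left|\ln\frac{c(T)}{c(T')}\right|.
\]
A term is $0$ if both values vanish and $\infty$ if exactly one does. This distance satisfies the triangle inequality and has two further properties, both immediate from the definitions.
\begin{itemize}
\item[(P1)] For disjoint unions, $\dist_{\cL}(T_1\cup T_2,T_1'\cup T_2')\le\max\{\dist_{\cL}(T_1,T_1'),\dist_{\cL}(T_2,T_2')\}$.
\item[(P2)] If $T$ and $T'$ are within distance $s$ for the forms of the classes in $I$, then $F_I(T)\ge e^{-2s}F_I(T')$.
\end{itemize}

A \emph{decomposition} is a rooted tree whose leaves are the $N$ classes and products and whose internal nodes have two children. For a node $w$, let $I_w$ be the classes of $Y$ below $w$, and let $J_w$ be the products below $w$. The decomposition has \emph{$\tau$-width at most $Q$} if, for every $w$:
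\begin{itemize}
\item the subsets of $J_w$ split into at most $Q$ families of diameter at most $\tau$ for the forms of $Y\setminus I_w$;
\item the subsets of $[m]\setminus J_w$ split into at most $Q$ families of diameter at most $\tau$ for the forms of $I_w$.
\end{itemize}

\begin{proposition}\label{pr:sample}
Let $0<\tau\le1$, $J\subseteq[m]$ and $R_\tau=1+m(2+\tau^{-1}\ln m)$.
\begin{itemize}
\item[(a)] For a single form, the subsets of $J$ split into at most $R_\tau$ families of diameter at most $\tau$.
\item[(b)] Consider at most $N$ forms with coefficients $x_iy_j\xi_{ij}$ on $J$, where $x_i,y_j>0$ and $\xi_{ij}\in[1,\Lambda]$. The subsets of $J$ split into at most $(m^q+1)R_{\tau/2}$ families of diameter at most $\tau$, where $q=\lceil192\Lambda\tau^{-2}\ln(4N)\rceil$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The sets with $c(T)=0$ make up one family. Group the others by $\lfloor\tau^{-1}\ln c(T)\rfloor$. If $c_j$ is the largest coefficient in $T$, then $c_j\le c(T)\le mc_j$. Each $j$ thus accounts for at most $2+\tau^{-1}\ln m$ groups.

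(b) For nonempty $T$, form $i$ has the value $x_i\,y(T)\,\bar\xi_i$, where $\bar\xi_i=\sum_{j\in T}y_j\xi_{ij}/y(T)\ge1$. Draw $q$ products independently from $T$, with probabilities proportional to $y_j$. By the Chernoff bound, the sample mean of $\xi_{ij}$ falls outside $(1\pm\tau/8)\bar\xi_i$ with probability at most $2\exp(-q\tau^2/(192\Lambda))\le1/(2N)$. Hence some sample is accurate for all $i$. Fix one such sample for each $T$.

Group the sets by this sample and by their family in (a) for the form $y$ with parameter $\tau/2$. Keep the empty set apart. Two sets in one group are within distance $\tau/2+\ln\frac{1+\tau/8}{1-\tau/8}\le\tau$.
\end{proof}

The tree of Proposition~\ref{pr:tree} may have height close to $N$. Errors in the dynamic program grow with the height, so we replace this tree by a balanced one.

\begin{proposition}\label{pr:width}
Given \eqref{eq:tree}, one can construct in polynomial time a decomposition of height $H=\lceil\log N\rceil$ whose $\tau$-width, for $\tau=\epsilon/(6H^2)$, is at most $\exp\big(O(\kappa D(\log N/\epsilon)^7)\big)$.
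\end{proposition}
\begin{proof}
List the leaves of the tree in depth-first order, always entering a child with the most leaves first. Halve this list recursively to obtain the decomposition. Each of its nodes corresponds to an interval of the list. The symbol $\wedge$ continues to refer to the original tree.

Cut the list just before a leaf $y$. Let $x$ lie to the left of the cut and $x'$ to the right. Subtrees occupy intervals, so $x\wedge x'$ is an ancestor of $y$. It is therefore the higher of $x\wedge y$ and $y\wedge x'$, and it depends on $x$ only through $x\wedge y$.

At the node $x\wedge y$, the path from the root to $y$ enters a child other than the first. That child has at most half of the node's leaves, so there are at most $\log N$ such nodes. The left side thus splits into at most $\log N$ groups, within each of which $x\wedge x'$ depends on $x'$ alone.

Apply this at both ends of the interval of $w$. Each of the sets $I_w\times([m]\setminus J_w)$ and $(Y\setminus I_w)\times J_w$ is partitioned into at most $2\log N$ rectangles $I\times J$ on which $\lambda(i\wedge j)$ depends on only one index. On each rectangle, $\tilde v$ has rank one. By \eqref{eq:tree} and the definition of $\kappa$, both $v_{ij}$ and $r_{ij}v_{ij}$ satisfy the hypothesis of Proposition~\ref{pr:sample}(b) there, with $\Lambda=\kappa D$.

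Classify a set $T$ by the family of $T\cap J$ for every rectangle and both matrices. Each form is the sum of its restrictions to rectangles, so sets with the same classification are within distance $\tau$. The number of classifications is at most $((m^q+1)R_{\tau/2})^{4\log N}$. Since $q=O(\kappa D\epsilon^{-2}\log^5N)$, the bound follows.
\end{proof}

\subsection{A Dynamic Program}

Fix a decomposition of height $H$, so that $\lceil\log N\rceil\le H\le N$. Put $\tau=\epsilon/(6H^2)$, and suppose that the $\tau$-width is at most $Q$, with $Q\ge2$. Fix also $K$ \emph{resource forms}, to be specified below. At a node $w$, the \emph{inner distance} uses the forms of $I_w$. The \emph{outer distance} uses the forms of $Y\setminus I_w$ and the resource forms.

For each $w$ we first compute a family $\cG_w$ of at most $Q$ subsets of $[m]\setminus J_w$, such that every subset of $[m]\setminus J_w$ is within inner distance $H\tau$ of a member. To do so, halve $[m]\setminus J_w$ recursively. For a set with at most one product, list all subsets. At each merge, form all unions of members of the two lists, and keep a maximal subfamily with pairwise distances greater than $\tau$. The width bound limits each list to $Q$ members. By (P1), each of the at most $H$ levels adds at most $\tau$ to the error.

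\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Candidate assortments.} Process the nodes $w$ from the leaves to the root.
\begin{enumerate}
\item If $w$ is a leaf, let $\cT_w$ consist of all subsets of $J_w$.
\item If $w$ has children $w_1,w_2$, form all unions $T_1\cup T_2$ with $T_1\in\cT_{w_1}$ and $T_2\in\cT_{w_2}$. For each $G\in\cG_w$, scan these unions $T$ in nonincreasing order of $F_{I_w}(T\cup G)$. Keep $T$ if its outer distance from every set already kept in this scan exceeds $\tau$. Let $\cT_w$ consist of the sets kept in at least one scan.
\end{enumerate}}}
\medskip

By Proposition~\ref{pr:sample}(a), a scan keeps at most $QR_\tau^K$ sets. Hence $|\cT_w|\le Q^2R_\tau^K$, and the algorithm takes time $Q^{O(1)}(N/\epsilon)^{O(K)}$.

\begin{proposition}\label{pr:dp}
Let $w$ have height $h$. For every $S\subseteq[m]$ there is $T\in\cT_w$ within outer distance $h\tau$ of $S\cap J_w$ such that
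\[
F_{I_w}\big(T\cup(S\setminus J_w)\big)\ge e^{-6hH\tau}F_{I_w}(S).
\]
\end{proposition}
\begin{proof}
At a leaf take $T=S\cap J_w$. Otherwise, let $T_1,T_2$ be the sets given by induction for the two children and the same $S$. Put $U=T_1\cup T_2$ and $S'=S\setminus J_w$. Every outer form of $w$ is an outer form of both children. By (P1), $U$ is within outer distance $(h-1)\tau$ of $S\cap J_w$.

The forms of $I_{w_1}$ are outer forms of $w_2$. By (P1), (P2) and the induction hypothesis,
\[
F_{I_{w_1}}(U\cup S')\ge e^{-2H\tau}F_{I_{w_1}}\big(T_1\cup(S\setminus J_{w_1})\big)\ge e^{-(6h-4)H\tau}F_{I_{w_1}}(S).
\]
Adding the same inequality for $w_2$ gives $F_{I_w}(U\cup S')\ge e^{-(6h-4)H\tau}F_{I_w}(S)$.

Choose $G\in\cG_w$ within inner distance $H\tau$ of $S'$. The scan for $G$ keeps a set $T$ within outer distance $\tau$ of $U$ such that $F_{I_w}(T\cup G)\ge F_{I_w}(U\cup G)$. Replacing $G$ by $S'$ on both sides and using (P2) twice gives $F_{I_w}(T\cup S')\ge e^{-4H\tau}F_{I_w}(U\cup S')$. Both claims follow.
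\end{proof}

Algorithm~1 preserves resource use only approximately. The next step makes the constraints hold exactly.

\begin{proposition}\label{pr:feasible}
Given the decomposition, one can compute in time $Q^{O(1)}(N/\epsilon)^{O(K/\epsilon)}$ a feasible assortment $T$ such that $F_Y(T)\ge(1-3\epsilon)F_Y(S)$ for every feasible $S$.
\end{proposition}
\begin{proof}
For each $B\subseteq[m]$ with $|B|\le\lceil K/\epsilon\rceil$, run Algorithm~1 with the resource forms $T\mapsto\beta_k(T\setminus B)$. Among the feasible sets in the root lists, return one that maximizes $F_Y$.

Fix a feasible $S$, and let $\pi_j$ be the revenue that product $j$ earns from the classes in $Y$ when $S$ is offered. Removing products only shrinks denominators. Therefore $F_Y(S')\ge\sum_{j\in S'}\pi_j$ for every $S'\subseteq S$, with equality at $S'=S$. Let $B$ consist of the $\min\{|S|,\lceil K/\epsilon\rceil\}$ products of $S$ with the largest $\pi_j$. Every other product of $S$ has $\pi_j\le\epsilon F_Y(S)/K$. Consider
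\[
\max\Big\{\sum_{j\in S\setminus B}\pi_jx_j\ :\ \sum_{j\in S\setminus B}\beta_{kj}x_j\le(1-\epsilon)(\alpha_k-\beta_k(B))\ \ \forall k,\quad 0\le x_j\le1\Big\}.
\]
The point with all coordinates $1-\epsilon$ is feasible, and an optimal vertex has at most $K$ fractional coordinates. Rounding these down gives $S_1\subseteq S\setminus B$ that satisfies the displayed constraints and has $F_Y(B\cup S_1)\ge(1-2\epsilon)F_Y(S)$.

Apply Proposition~\ref{pr:dp} to $B\cup S_1$ at the root, in the run for $B$. Since $6H^2\tau=\epsilon$, it gives a candidate $T$ with $F_Y(T)\ge e^{-\epsilon}(1-2\epsilon)F_Y(S)\ge(1-3\epsilon)F_Y(S)$. This candidate is feasible, because
\[
\beta_k(T)\le\beta_k(B)+e^{H\tau}\beta_k(S_1)\le\beta_k(B)+e^{\epsilon}(1-\epsilon)(\alpha_k-\beta_k(B))\le\alpha_k.\qedhere
\]
\end{proof}

\subsection{An Approximation Scheme}

\begin{theorem}\label{th:main}
There is a randomized algorithm that, given $\epsilon$ and an instance of \eqref{CAP} with hyperbolicity $\delta$, returns a feasible assortment $T$ with $\mathbb E[F(T)]\ge(1-\epsilon)\OPT$ in time
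\[
\exp\Big((\kappa+K)\,(\log N/\epsilon)^{O(1+\delta)}\Big).
\]
It does not need to be given $\delta$, $\kappa$ or a metric. For fixed $\delta$ and $\epsilon$, the time is quasi-polynomial whenever $\kappa$ and $K$ are polylogarithmic in $N$.
\end{theorem}
\begin{proof}
Compute the scaling of Proposition~\ref{pr:base}. Apply Proposition~\ref{pr:tree} with $\eta=\max\{\hat\delta,1\}$, which gives $D=(\log N/\epsilon)^{O(1+\delta)}$. Build the decomposition of Proposition~\ref{pr:width}, and apply Proposition~\ref{pr:feasible} with the original weights. Their bounds give the stated running time. If $S^*$ is optimal, then
\[
\mathbb E[F(T)]\ge\mathbb E[F_Y(T)]\ge(1-3\epsilon)\,\mathbb E[F_Y(S^*)]\ge(1-4\epsilon)\OPT.
\]
The last step holds because each class lies in $Y$ with probability at least $1-\epsilon$. Running the procedure with $\epsilon/4$ in place of $\epsilon$ proves the theorem.
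\end{proof}

Optimizing directly on the tree weights gives a weaker ratio in polynomial time.

\begin{theorem}\label{th:poly}
Suppose that $r_{ij}=r_j$, and fix $K$ and $\epsilon<1/6$. A randomized polynomial-time algorithm returns a feasible assortment with expected revenue at least
\[
(1-6\epsilon)\,(1024\ln N/\epsilon)^{-12\delta}\,\OPT.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{pr:tree} with $\eta=\max\{\hat\delta,\epsilon/\ell\}$. Since $4/\ln2<6$, we have $D\le e^{\epsilon}(1024\ln N/\epsilon)^{6\delta}$. Make the tree binary by suppressing nodes with one child and splitting nodes with more than two, copying their labels. Use it as the decomposition for the instance with weights $\tilde v$.

If exactly one of $i,j$ lies below a node $w$, then $\lambda(i\wedge j)$ depends only on the other. So both $\tilde v_{ij}$ and $r_j\tilde v_{ij}$ have rank at most one on each of the two rectangles in the definition of width. By Proposition~\ref{pr:sample}(a), the width is at most $R_\tau^2$, and Proposition~\ref{pr:feasible} runs in polynomial time.

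By \eqref{eq:tree}, the values of $F_Y$ under $v$ and under $\tilde v$ are within a factor $D$ of each other on every assortment. The expected ratio is thus at least $(1-4\epsilon)D^{-2}$, which gives the claim.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The \emph{Almost-Exponential Time Hypothesis} (Almost-ETH) states that, for every $\gamma>0$, 3SAT on $\nu$ variables cannot be decided in time $O(2^{\nu^{1-\gamma}})$. An equivalent statement counts clauses instead of variables \citep[Hypothesis 3 and Lemma 4]{Man}. Our reductions are deterministic, so the bounds based on this hypothesis also apply to randomized algorithms if it is assumed for them. All prices in this section are class-independent.

\subsection{No Polynomial-Time Scheme at Positive Hyperbolicity}

We use Theorem 1 of \citet{Man}. Under Almost-ETH, no polynomial-time algorithm can distinguish a $\nu$-vertex graph with a $k$-clique from one in which every $k$ vertices span at most $2^{-\sqrt{\log\nu}}\binom k2$ edges.

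\begin{theorem}\label{th:noptas}
Assume Almost-ETH and fix $\delta>0$. There is no PTAS for instances of \eqref{CAP} with hyperbolicity at most $\delta$, even with two distinct prices and a single cardinality constraint.
\end{theorem}
\begin{proof}
Fix a rational $\omega\in[e^{-\delta},1)$, and take a graph and a number $k\le\nu$ as above. We may assume that $k$ exceeds any given constant, since otherwise we can enumerate the $k$-sets. Call two vertices \emph{linked} if they are equal or adjacent.

Each vertex gives a premium product of price $\nu$ and a budget product of price $1$. At most $k$ products may be offered. The classes are as follows.
\begin{itemize}
\item One general class has mass $2k$ and no-purchase weight $k$. It gives weight $1$ to budget products and $\nu^{-2}$ to premium products.
\item Each vertex $u$ gives a class of mass $1/\nu$ and no-purchase weight $1$. It gives weight $k$ to the premium product of $u$ and $\nu^{-2}$ to the other premium products. It gives weight $\omega$ to the budget products of vertices linked to $u$, and $1$ to the other budget products.
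\end{itemize}
After the premium columns are multiplied by $\nu^2$, all weights lie in $[\omega,1]$, apart from larger entries that form a matching. A three-edge walk either contains the edge joining its endpoints or contains an edge outside this matching. So the hyperbolicity is at most $\ln(1/\omega)\le\delta$.

Offer the premium products of a vertex set $P$ and the budget products of a vertex set $B$, with $|P|+|B|\le k$. Let $e_u$ be the number of vertices of $B$ linked to $u$. Then
\begin{equation}\label{eq:gap}
F=\frac{2k|B|}{k+|B|}+\sum_{u\in P}\frac{k}{k+|B|-(1-\omega)e_u}+O(1),
\end{equation}
with an absolute constant in the error term. Indeed, purchases at weight $\nu^{-2}$ bring revenue at most $3$, and budget purchases by vertex classes bring at most $1$. Each displayed denominator omits at most $2$ from the true one. This changes the first term by at most $1$ and each summand by at most $2/k$.

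If there is a $k$-clique, let $P=B$ consist of $\lfloor k/2\rfloor$ of its vertices. Then \eqref{eq:gap} gives
\[
F\ge\Big(\frac23+\frac1{2+\omega}\Big)k-O(1),
\]
and the coefficient of $k$ is a constant greater than $1$.

In the other case, $|P\cup B|\le k$ implies $\sum_{u\in P}e_u\le k+2^{-\sqrt{\log\nu}}k^2$. Each summand in \eqref{eq:gap} is at most $k/(k+|B|)+e_u/k$. Using $|P|\le k-|B|$, we get
\[
F\le k\,\frac{2|B|+|P|}{k+|B|}+2^{-\sqrt{\log\nu}}k+O(1)\le\big(1+2^{-\sqrt{\log\nu}}\big)k+O(1).
\]
For large $k$, a PTAS would distinguish the two cases.
\end{proof}

\subsection{Large Hyperbolicity and Fast Distance Decay}\label{sec:is}

The remaining bounds follow from a variant of the reductions of \citet{Aouad} and \citet{Desir}. In this variant, the scaled weights take only two values.

\begin{proposition}\label{pr:is}
Let a graph on $[\nu]$ have independence number $\iota$, and let $\chi:[\nu]\to[c]$ be a given proper coloring, with $c\le\nu$. Put $\Gamma=\nu^{2c+2}$. In polynomial time, one can construct an unconstrained instance with $n=m=\nu$ and weights $v_{ij}=a_jw_{ij}$, where $w_{ij}\in\{1,1/\Gamma\}$, such that $|\OPT-\iota/2|\le1$.
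\end{proposition}
\begin{proof}
Put $M=\nu^2$. Let $w_{ij}=1$ if $j=i$ or if $j$ is a neighbor of $i$ with a smaller color, and let $w_{ij}=1/\Gamma$ otherwise. Set $r_j=M^{\chi(j)}$, $a_j=M^{-\chi(j)}$ and $\rho_i=v_{i0}=M^{-\chi(i)}$. Under an assortment $S$, class $i$ contributes
\[
\frac{\sum_{j\in S}w_{ij}}{1+\sum_{j\in S}w_{ij}M^{\chi(i)-\chi(j)}}.
\]
Call $i$ \emph{free} if $i\in S$ and $S$ contains no neighbor of $i$ with a smaller color. If $S$ contains such a neighbor, the contribution is at most $\nu/M=1/\nu$. If it contains neither such a neighbor nor $i$, the contribution is at most $\nu/\Gamma\le1/\nu$. If $i$ is free, the contribution lies between $1/(2+1/\nu)$ and $(1+1/\nu)/2$.

Thus $F(S)$ is within $1$ of half the number of free vertices. The free vertices form an independent set, and all vertices of an independent set $S$ are free.
\end{proof}

\begin{theorem}\label{th:delta}
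Assume Almost-ETH. For some $\epsilon_0>0$, no algorithm achieves the ratio $1-\epsilon_0$ for unconstrained instances in time $\exp(2^{o(\delta)}N^{o(1)})$.
\end{theorem}
\begin{proof}
The PCP theorem of \citet{Dinur}, as stated in \citet[Theorem 6]{Man}, maps a 3SAT formula with $s$ clauses in polynomial time to one with $s(\log s)^{O(1)}$ clauses in which each variable occurs a bounded number of times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates a constant fraction of the new clauses.

Create a vertex for each occurrence of a literal. Join two vertices if they lie in the same clause or contradict each other. The independence number equals the largest number of clauses that can be satisfied together. The graph has bounded degree, so greedy coloring uses $O(1)$ colors. Proposition~\ref{pr:is} then gives an instance with $N\le s(\log s)^{O(1)}$ and a constant relative gap in $\OPT$. By Proposition~\ref{pr:examples}(c), it has $\delta\le\ln\Gamma=O(\log N)$. The supposed algorithm would decide 3SAT in time $\exp(s^{o(1)})$.
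\end{proof}

For fixed $\epsilon$, $\kappa$ and $K$, the time in Theorem~\ref{th:main} is $\exp(2^{O((1+\delta)\log\log N)})$. Its dependence on $\delta$ is therefore optimal up to the factor $\log\log N$ in the second exponent.

\begin{theorem}\label{th:dich}
Let $g:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. Consider the instances of \eqref{CAP} with fixed $K$ and arbitrary product prices whose weight matrices have the form $v_{ij}=a_jg(d(i,j))$ for some metric $d$.
\begin{itemize}
\item[(a)] If $\sup_tg(t)/g(3t)<\infty$, they admit a randomized quasi-polynomial approximation scheme.
\item[(b)] Otherwise, for every $\gamma>0$, it is NP-hard to approximate their optimum within $N^{1-\gamma}$, even without constraints.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Proposition~\ref{pr:examples}(a) and Theorem~\ref{th:main}.

For (b), apply Proposition~\ref{pr:is} to an arbitrary graph with $\chi(i)=i$. By assumption, some $t$ has $g(t)/g(3t)\ge\Gamma$. By continuity, some $t'\in[t,3t]$ has $g(t')=g(t)/\Gamma$. In the complete bipartite graph, give the edge $ij$ length $t$ if $w_{ij}=1$ and length $t'$ otherwise. Every other path from $i$ to $j$ has at least three edges, so the shortest-path metric preserves these lengths. The weights thus have the required form, with attractiveness $a_j/g(t)$. The reduction outputs only the weights, so it need not compute $t$ or $t'$.

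The claim follows from $|\OPT-\iota/2|\le1$, because approximating $\iota$ within $\nu^{1-\gamma}$ is NP-hard for every $\gamma>0$ \citep{Zuck}.
\end{proof}

On general metrics, Theorem~\ref{th:dich} separates the two classical models of spatial choice. Power decay admits an approximation scheme for every exponent. Exponential decay retains the $N^{1-\gamma}$ hardness of the unrestricted MMNL at every positive rate.

\section{Conclusion}\label{sec:concl}

We have shown that bounded hyperbolicity of the utility matrix suffices for a quasi-polynomial approximation scheme, with any number of classes and arbitrary product prices. For class-independent prices and a fixed number of constraints, hyperbolicity zero gives a randomized PTAS. Any fixed positive value rules out a PTAS under Almost-ETH.

These results concern worst-case complexity. The exponents in Theorem~\ref{th:main} are large, and we do not propose the algorithm as a replacement for branch-and-cut. We leave open whether bounded hyperbolicity allows a constant ratio in polynomial time, and whether it allows a PTAS when prices are unequal but $r_{\max}/r_{\min}$ is bounded.

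\begin{thebibliography}{99}\small
\bibitem[Alth\"ofer(1994)]{Althofer} Alth\"ofer, I. (1994). On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199.
\bibitem[Aouad et al.(2018)]{Aouad} Aouad, A., Farias, V., Levi, R., \& Segev, D. (2018). The approximability of assortment optimization under ranking preferences. \emph{Operations Research}, 66(6).
\bibitem[Berbeglia and Joret(2020)]{BJ} Berbeglia, G., \& Joret, G. (2020). Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. \emph{Algorithmica}, 82.
\bibitem[Blanquero et al.(2016)]{Blanquero} Blanquero, R., Carrizosa, E., G.-T\'oth, B., \& Nogales-G\'omez, A. (2016). $p$-facility Huff location problem on networks. \emph{European Journal of Operational Research}, 255(1).
\bibitem[Bront et al.(2009)]{Bront} Bront, J. J. M., M\'endez-D\'iaz, I., \& Vulcano, G. (2009). A column generation algorithm for choice-based network revenue management. \emph{Operations Research}, 57(3).
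\bibitem[Bui-Xuan et al.(2011)]{BTV} Bui-Xuan, B.-M., Telle, J. A., \& Vatshelle, M. (2011). Boolean-width of graphs. \emph{Theoretical Computer Science}, 412.
\bibitem[Dam et al.(2022)]{Dam} Dam, T. T., Ta, T. A., \& Mai, T. (2022). Submodularity and local search approaches for maximum capture problems under generalized extreme value models. \emph{European Journal of Operational Research}, 300.
\bibitem[D\'esir et al.(2022)]{Desir} D\'esir, A., Goyal, V., \& Zhang, J. (2022). Capacitated assortment optimization: Hardness and approximation. \emph{Operations Research}, 70(2).
\bibitem[Dinur(2007)]{Dinur} Dinur, I. (2007). The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3).
\bibitem[Feldman and Topaloglu(2018)]{FT} Feldman, J., \& Topaloglu, H. (2018). Capacitated assortment optimization under the multinomial logit model with nested consideration sets. \emph{Operations Research}, 66(2).
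\bibitem[Frieze and Clarke(1984)]{FC} Frieze, A. M., \& Clarke, M. R. B. (1984). Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses. \emph{European Journal of Operational Research}, 15.
\bibitem[Frink(1937)]{Frink} Frink, A. H. (1937). Distance functions and the metrization problem. \emph{Bulletin of the American Mathematical Society}, 43.
\bibitem[Gromov(1987)]{Gromov} Gromov, M. (1987). Hyperbolic groups. In \emph{Essays in Group Theory}. Springer.
\bibitem[Han et al.(2022)]{Han} Han, S., G\'omez, A., \& Prokopyev, O. A. (2022). Fractional 0--1 programming and submodularity. \emph{Journal of Global Optimization}, 84.
\bibitem[He et al.(2026)]{He} He, Z., Cheng, T. C. E., \& Dong, J. (2026). When is heterogeneous distance-decay facility location tractable? A structural classification, exact methods, and a real-world study. arXiv:2607.16764.
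\bibitem[Huff(1964)]{Huff} Huff, D. L. (1964). Defining and estimating a trading area. \emph{Journal of Marketing}, 28.
\bibitem[Ibarra and Kim(1975)]{IK} Ibarra, O. H., \& Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4).
\bibitem[Krauthgamer and Lee(2006)]{KL} Krauthgamer, R., \& Lee, J. R. (2006). Algorithms on negatively curved spaces. \emph{Proceedings of FOCS}.
\bibitem[Lipton et al.(2003)]{LMM} Lipton, R. J., Markakis, E., \& Mehta, A. (2003). Playing large games using simple strategies. \emph{Proceedings of ACM EC}.
\bibitem[Manurangsi(2026)]{Man} Manurangsi, P. (2026). Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026. An earlier version appeared in STOC 2017.
\bibitem[Mendel and Naor(2007)]{MN} Mendel, M., \& Naor, A. (2007). Ramsey partitions and proximity data structures. \emph{Journal of the European Mathematical Society}, 9. arXiv:cs/0511084.
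\bibitem[Pham and Mai(2024)]{PM} Pham, H. G., \& Mai, T. (2024). Outer approximation and super-modular cuts for constrained assortment optimization under mixed-logit model. arXiv:2407.18532.
\bibitem[Rusmevichientong et al.(2014)]{RSTT} Rusmevichientong, P., Shmoys, D., Tong, C., \& Topaloglu, H. (2014). Assortment optimization under the multinomial logit model with random choice parameters. \emph{Production and Operations Management}, 23(11).
\bibitem[\c{S}en et al.(2018)]{Sen} \c{S}en, A., Atamt\"urk, A., \& Kaminsky, P. (2018). A conic integer optimization approach to the constrained assortment problem under the mixed multinomial logit model. \emph{Operations Research}, 66(4).
\bibitem[Sleator and Tarjan(1983)]{ST} Sleator, D. D., \& Tarjan, R. E. (1983). A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3).
\bibitem[Zuckerman(2007)]{Zuck} Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3.
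\end{thebibliography}
\end{document}
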